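# On the existence of solutions to multistage stochastic vector quasi-variational problems: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the existence theorem of Molho and Scopelliti for multistage stochastic vector generalized quasi-variational inequalities with a variable ordering structure. As in that theorem, the setting is finite-dimensional and the feasible region is compact and convex. The operator is upper semicontinuous with nonempty, convex, and compact values, and the constraint map is closed and lower semicontinuous with nonempty and convex values. Of the three original regularity assumptions on the ordering cones, we use only the first: their interiors have open lower sections. We replace the nonlinear scalarization function by a set of weights defined by linear inequalities, whose properties can be read off from the definition. One application of Kakutani's theorem then gives a solution. The same argument applies to vector Nash games with weakly pseudoconvex payoffs and continuous partial derivatives.

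**Keywords** Multistage stochastic vector variational inequality · Variable ordering structure · Linear scalarization · Kakutani fixed point theorem · Generalized Nash equilibrium

## 1 Introduction

Vector variational inequalities, which go back to Giannessi [9], express equilibrium conditions when decisions are judged by several criteria. Rockafellar and Wets [15] developed scalar variational inequalities for decisions taken in stages, as information is revealed. Molho and Scopelliti [13] combined the two models. They also allowed the constraint set and, in the spirit of Yu [19], the ordering cone to depend on the decision. Their main result [13, Theorem 3] states that the resulting problem has a solution under compactness, convexity, and continuity assumptions, with no monotonicity.

The proof in [13] adapts the nonlinear scalarization of Chen, Yang and Yu [7], which extends that of Gerth and Weidner [8]. Most of the work goes into the continuity of the scalarization function. It requires a continuous selection of the interiors of the cones, results of Luc and Penot [12] on cone-valued maps, and two semicontinuity arguments. The maximum theorem and Kakutani's theorem are applied afterwards.

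Two methods from the theory of games with non-ordered preferences can also be adapted to the problem. Shafer and Sonnenschein [16] maximize the distance from the complement of the graph of the preference map, and take the convex hull of the maximizers. The normal operator method, rooted in Borde and Crouzeix [4] and applied to games by Aussel and Dutta [2], takes the convex hull of the unit normals to the preferred sets; see Bueno, Cotrina and García [5] and Sultana and Valecha [18]. In both methods, one first constructs an auxiliary map with nonconvex values and proves that it is upper semicontinuous. One then shows that convexification preserves this property and creates no spurious solutions.

Our aim is to prove the theorem of [13] with neither a scalarization function nor a convexification. We weight the criteria linearly and treat the weight as an unknown of the fixed point problem. Linear weights are classical; see Shapley [17] for games, and Konnov [11] and Bianchi, Konnov and Pini [3] for vector variational inequalities. Treating the value of the operator as another unknown, as is done in [13], goes back at least to Chan and Pang [6]. The closest precedent for our weights is the convex hull of unit normals in [5, 18]. The simplification comes from replacing that hull by a set given directly by linear inequalities, formula (4) below. Each inequality is subject to finitely many open conditions on the decision, so that convexity and closedness are both immediate. Only the first of the three regularity assumptions that [13] imposes on the cones is needed.

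The paper is organized as follows. Section 2 lists the three standard facts that we use, and Sect. 3 recalls the problem. The whole proof is in Sect. 4. Section 5 applies the argument to Nash games, and Sect. 6 concludes.

## 2 Preliminary notions

All spaces are real and finite-dimensional. We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product of $\mathbb R^P$ and $e_1,\dots,e_P$ for its canonical basis. A set-valued map $\Gamma:X\rightrightarrows Y$ is

- *closed* if $x_n\to x$, $y_n\to y$, and $y_n\in\Gamma(x_n)$ imply $y\in\Gamma(x)$;
- *lower semicontinuous* if, whenever $x_n\to x$ and $y\in\Gamma(x)$, there are $y_n\in\Gamma(x_n)$ with $y_n\to y$;
- *upper semicontinuous* if $\{x:\Gamma(x)\subseteq V\}$ is open in $X$ for every open set $V\subseteq Y$.

A closed map has closed values, and a finite product of closed maps is closed. We use the following results and no others.

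**(F1)** If $D\neq\mathbb R^P$ is a convex cone, there is $\lambda\ne0$ with $\langle\lambda,r\rangle\ge0$ for all $r\in D$ [14, Corollary 11.7.3].

**(F2)** An upper semicontinuous map with compact values, defined on a compact set, is closed and has bounded range [1, Lemma 17.8 and Theorem 17.10].

**(F3)** (Kakutani [10]) If $Z$ is nonempty, convex, and compact, and $\Gamma:Z\rightrightarrows Z$ is closed with nonempty and convex values, then $z\in\Gamma(z)$ for some $z\in Z$.

### 2.1 Scenarios, information and functional space

Following [13, 15], let $\Omega$ be a finite set of scenarios with probabilities $\pi(\omega)>0$. Let $\mathcal L_G$ be the space of functions $x:\Omega\to\mathbb R^G$, and define $\mathcal L_P$ in the same way. A decision $x\in\mathcal L_G$ is split into blocks $x_0,\dots,x_T$, one for each stage. The information available at stage $t$ is a partition $F_t$ of $\Omega$. The nonanticipativity subspace $\mathcal N_G$ consists of the decisions $x$ such that, for every $t$, the block $x_t$ is constant on each cell of $F_t$.

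## 3 Multistage stochastic vector quasi-variational problems

### 3.1 Variable ordering structures

Let $\mathcal D:\mathcal L_P\to\mathbb R^P$ be the expectation, $\mathcal D(z)=\sum_{\omega\in\Omega}\pi(\omega)z(\omega)$, and let $\mathcal C:\mathcal L_G\rightrightarrows\mathcal L_P$ be a cone-valued map. At the decision $x$, expected outcomes are ordered by

$$D(x):=\mathcal D(\mathcal C(x))\subseteq\mathbb R^P .$$

As in [13], it is a standing hypothesis that $D(x)$ is a closed convex cone with nonempty interior, and that it is proper, so $D(x)\ne\mathbb R^P$. The following regularity conditions are imposed in [13].

**Assumptions A**

(A.1) For every $r\in\mathbb R^P$, the set $\{x\in\mathcal L_G: r\in\operatorname{int}D(x)\}$ is open.

(A.2) The map $D$ is cosmically upper continuous.

(A.3) The map $x\mapsto\mathbb R^P\setminus\operatorname{int}D(x)$ is cosmically upper continuous.

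Here a map is cosmically upper continuous if its intersection with the closed unit ball is upper semicontinuous. We shall use only (A.1).

### 3.2 Vector variational formulation

Let $L(\mathcal L_G,\mathcal L_P)$ be the space of linear operators from $\mathcal L_G$ to $\mathcal L_P$. For $\varphi$ in this space and $y\in\mathcal L_G$, we set

$$\langle\langle\varphi,y\rangle\rangle_P:=\mathcal D(\varphi y)\in\mathbb R^P .$$

When $\varphi$ acts in each scenario through a $P\times G$ matrix $\varphi(\omega)$, this is the vector $\sum_\omega\pi(\omega)\varphi(\omega)y(\omega)$ of expectational inner products used in [13]. The pairing is bilinear, hence jointly continuous.

Let $\mathcal K\subseteq\mathcal L_G$, $\Phi:\mathcal K\rightrightarrows L(\mathcal L_G,\mathcal L_P)$, and $\mathcal S:\mathcal K\rightrightarrows\mathcal K$. We put $\mathcal S_{\mathcal N}(x):=\mathcal S(x)\cap\mathcal N_G$.

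**Definition 1** ([13, Definition 4]) The problem $SVGQVI(\Phi,\mathcal S_{\mathcal N})$ asks for $\bar x\in\mathcal S_{\mathcal N}(\bar x)$ and $\bar\varphi\in\Phi(\bar x)$ such that

$$\langle\langle\bar\varphi,z-\bar x\rangle\rangle_P\notin-\operatorname{int}D(\bar x)\qquad\forall z\in\mathcal S_{\mathcal N}(\bar x).\tag{1}$$

## 4 Linear scalarization approach

To obtain (1), it suffices to find a weight $\bar\lambda\in\mathbb R^P$ that is strictly positive on $\operatorname{int}D(\bar x)$ and satisfies

$$\big\langle\bar\lambda,\langle\langle\bar\varphi,z-\bar x\rangle\rangle_P\big\rangle\ge0\qquad\forall z\in\mathcal S_{\mathcal N}(\bar x).\tag{2}$$

Strict positivity is not preserved under limits. We therefore ask the weights to be at least $1$ on the vectors that lie well inside the cone. With $Q:=[-1,1]^P$, we define

$$R(x):=\{r\in\mathbb R^P:\ r\pm e_p\in\operatorname{int}D(x)\ \text{ for both signs and all } p=1,\dots,P\},\tag{3}$$

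$$M(x):=\{\lambda\in Q:\ \langle\lambda,r\rangle\ge1\ \text{ for all } r\in R(x)\}.\tag{4}$$

**Proposition 1** *Under Assumption (A.1), the following statements hold:*

(i) *$M$ has nonempty and convex values;*

(ii) *$M$ is closed;*

(iii) *$\langle\lambda,r\rangle>0$ for all $\lambda\in M(x)$ and $r\in\operatorname{int}D(x)$.*

*Proof* (i) The set $M(x)$ is an intersection of half-spaces, hence convex. Take $\lambda$ as in (F1) for the cone $D(x)$, scaled so that $\max_p|\lambda_p|=1$. If $r\in R(x)$, then $\langle\lambda,r\rangle\pm\lambda_p=\langle\lambda,r\pm e_p\rangle\ge0$ for all $p$, so $\langle\lambda,r\rangle\ge1$. Thus $\lambda\in M(x)$.

(ii) Let $x_n\to x$ and $\lambda^n\to\lambda$, with $\lambda^n\in M(x_n)$. Then $\lambda\in Q$. If $r\in R(x)$, then (A.1), applied to the $2P$ vectors $r\pm e_p$, gives $r\in R(x_n)$ for all large $n$. Hence $\langle\lambda,r\rangle=\lim_n\langle\lambda^n,r\rangle\ge1$.

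(iii) Choose $\varepsilon>0$ with $r\pm\varepsilon e_p\in\operatorname{int}D(x)$ for all $p$. Since $D(x)$ is a cone, $r/\varepsilon\in R(x)$. Hence $\langle\lambda,r\rangle\ge\varepsilon$. □

We can now prove [13, Theorem 3], without its Assumptions (A.2) and (A.3).

**Theorem 1** *Let $D$ be as in Sect. 3.1 and satisfy (A.1). Assume that*

- *$\mathcal K\subseteq\mathcal L_G$ is nonempty, convex, and compact;*
- *$\Phi$ is upper semicontinuous with nonempty, convex, and compact values;*
- *$\mathcal S_{\mathcal N}$ is closed and lower semicontinuous with nonempty and convex values.*

*Then $SVGQVI(\Phi,\mathcal S_{\mathcal N})$ has a solution.*

*Proof* By (F2), $\Phi$ is closed and its range lies in a closed ball $B$. For $(x,\varphi,\lambda)\in Z:=\mathcal K\times B\times Q$, let

$$\Lambda(x,\varphi,\lambda):=\big\{y\in\mathcal S_{\mathcal N}(x):\ \big\langle\lambda,\langle\langle\varphi,z-y\rangle\rangle_P\big\rangle\ge0\ \text{ for all } z\in\mathcal S_{\mathcal N}(x)\big\}.$$

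This is the set of minimizers of a linear function on the nonempty, convex, and compact set $\mathcal S_{\mathcal N}(x)$. It is therefore nonempty and convex.

The map $\Lambda$ is closed. Indeed, let $(x_n,\varphi^n,\lambda^n)\to(x,\varphi,\lambda)$ and $y_n\to y$, with $y_n\in\Lambda(x_n,\varphi^n,\lambda^n)$. Since $\mathcal S_{\mathcal N}$ is closed, $y\in\mathcal S_{\mathcal N}(x)$. Given $z\in\mathcal S_{\mathcal N}(x)$, lower semicontinuity provides $z_n\in\mathcal S_{\mathcal N}(x_n)$ with $z_n\to z$, and so

$$\big\langle\lambda,\langle\langle\varphi,z-y\rangle\rangle_P\big\rangle=\lim_n\big\langle\lambda^n,\langle\langle\varphi^n,z_n-y_n\rangle\rangle_P\big\rangle\ge0 .\tag{5}$$

Together with (i) and (ii) of Proposition 1, this shows that

$$\Gamma:Z\rightrightarrows Z,\qquad\Gamma(x,\varphi,\lambda):=\Lambda(x,\varphi,\lambda)\times\Phi(x)\times M(x),$$

is closed with nonempty and convex values. By (F3), it has a fixed point $(\bar x,\bar\varphi,\bar\lambda)$. Thus $\bar x\in\mathcal S_{\mathcal N}(\bar x)$, $\bar\varphi\in\Phi(\bar x)$, $\bar\lambda\in M(\bar x)$, and (2) holds. By (iii) of Proposition 1, $\bar\lambda$ is strictly negative on $-\operatorname{int}D(\bar x)$, so (2) implies (1). □

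**Remark 1** Kakutani's theorem is also the last step in [13], and a result of that strength is unavoidable, because Theorem 1 contains it. Given $F:\mathcal K\rightrightarrows\mathcal K$ as in (F3), take one scenario, $P=1$, $D\equiv\mathbb R_+$, $\mathcal S_{\mathcal N}\equiv\mathcal K$, and $\Phi(x)=x-F(x)$. A solution gives $f\in F(\bar x)$ with $\langle\bar x-f,z-\bar x\rangle\ge0$ for all $z\in\mathcal K$. The choice $z=f$ yields $\bar x=f$.

**Example 1** Take one scenario and $G=1$, so that $\mathcal L_G=\mathbb R$.

(a) *Assumption (A.1) is strictly weaker than Assumptions A.* Let $P=2$, $D(0)=\{r:r_2\ge2|r_1|\}$, and $D(x)=\{r:r_2\ge|r_1|\}$ for $x\ne0$. Each set in (A.1) is $\emptyset$, $\mathbb R\setminus\{0\}$, or $\mathbb R$, so (A.1) holds. Condition (A.2) fails at $0$, since $(\frac12,\frac12)\in D(x)$ exactly when $x\neq0$.

(b) *Assumption (A.1) cannot be deleted from Theorem 1.* Let $P=1$, $\mathcal S_{\mathcal N}\equiv\mathcal K=[0,1]$, and $\Phi\equiv\{1\}$. Let $D(x)=-\mathbb R_+$ for $x\le0$ and $D(x)=\mathbb R_+$ for $x>0$. Then (1) fails at $\bar x=0$ for $z=1$, and at every $\bar x>0$ for $z=0$.

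## 5 Multistage stochastic vector Nash equilibrium problems

The argument extends to the games of [13, Sect. 5] by giving each player a weight of its own. Player $i\in\{1,\dots,I\}$ chooses $x_i\in\mathcal K_i\subseteq\mathcal L_{G_i}$, and we write $x=(x_i,x_{-i})\in\mathcal K:=\prod_i\mathcal K_i\subseteq\mathcal L_G$. The player has a map $\mathcal S_{\mathcal N,i}:\mathcal K\rightrightarrows\mathcal K_i$ of feasible nonanticipative strategies, an ordering structure $D_i$ as in Sect. 3.1, and an expected payoff $\mathcal U_i:\mathcal L_G\to\mathbb R^P$ to be minimized. A point $\bar x\in\mathcal K$ is an *equilibrium* if, for every $i$, we have $\bar x_i\in\mathcal S_{\mathcal N,i}(\bar x)$ and

$$\mathcal U_i(z_i,\bar x_{-i})-\mathcal U_i(\bar x)\notin-\operatorname{int}D_i(\bar x)\qquad\forall z_i\in\mathcal S_{\mathcal N,i}(\bar x).$$

Suppose that $\mathcal U_i$ has a Gâteaux derivative $A_i(x)\in L(\mathcal L_{G_i},\mathbb R^P)$ with respect to $x_i$. The payoff is *weakly pseudoconvex* in $x_i$ if, for all $x\in\mathcal K$ and $z_i\in\mathcal K_i$,

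$$A_i(x)(z_i-x_i)\notin-\operatorname{int}D_i(x)\ \Longrightarrow\ \mathcal U_i(z_i,x_{-i})-\mathcal U_i(x)\notin-\operatorname{int}D_i(x).\tag{6}$$

The next result is the counterpart of [13, Theorem 5]. We assume explicitly that the derivatives are continuous. This is not listed in that statement, but it is used in its proof.

**Theorem 2** *For every $i$, assume that*

- *$\mathcal K_i$ is nonempty, convex, and compact, and $D_i$ satisfies (A.1);*
- *$\mathcal S_{\mathcal N,i}$ is closed and lower semicontinuous with nonempty and convex values;*
- *$A_i$ is continuous on $\mathcal K$, and (6) holds.*

*Then the game has an equilibrium.*

*Proof* Let $M_i$ be the map (4) built from $D_i$. For $x\in\mathcal K$ and $\lambda^i\in Q$, let $\Lambda_i(x,\lambda^i)$ be the set of minimizers of the linear function $y_i\mapsto\langle\lambda^i,A_i(x)y_i\rangle$ on $\mathcal S_{\mathcal N,i}(x)$. This set is nonempty and convex. The passage to the limit in (5), with $A_i(x_n)\to A_i(x)$ in place of $\varphi^n\to\varphi$, shows that $\Lambda_i$ is closed. By Proposition 1 and (F3), the map

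$$(x,\lambda^1,\dots,\lambda^I)\mapsto\prod_i\Lambda_i(x,\lambda^i)\times\prod_iM_i(x)$$

has a fixed point $(\bar x,\bar\lambda^1,\dots,\bar\lambda^I)$ in $\mathcal K\times Q^I$. For each $i$, we then have $\bar x_i\in\mathcal S_{\mathcal N,i}(\bar x)$ and $\langle\bar\lambda^i,A_i(\bar x)(z_i-\bar x_i)\rangle\ge0$ for all $z_i\in\mathcal S_{\mathcal N,i}(\bar x)$. By (iii) of Proposition 1, $A_i(\bar x)(z_i-\bar x_i)\notin-\operatorname{int}D_i(\bar x)$, and (6) gives the claim. □

## 6 Conclusions

The existence theorem of [13] follows from one application of Kakutani's theorem, once the weights are chosen from the set (4). The proof needs no scalarization function, continuous selection, or convex hull of a set-valued map. The only parametric optimization involved is the minimization of a linear function, and the two cosmic continuity assumptions are not used. Finite dimensionality matters in the argument: it gives the compactness of $Q$ and makes the number of conditions in (3) finite. We make no claim about infinitely many criteria or scenarios.
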